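# Codimension thresholds for the linear scalarization of approximate proper solutions in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider vector optimization problems in a real linear space with no topology, where the order is given by a pointed convex cone $K$ and the error by an improvement set $E$. Gutiérrez, Huerga, Jiménez and Novo characterized Benson $E$-proper solutions by linear scalarization when the dual cone of $K$ is solid and the problem is relatively solid generalized $E$-subconvexlike. We replace the first hypothesis, which forces $K$ to be finite dimensional, by a necessary and sufficient condition, and we verify it for the positive cone of every $\sigma$-finite von Neumann algebra. We then determine when the second hypothesis can be weakened. Suppose, for instance, that $K$ is relatively solid, contains $E$, admits a strictly positive functional and satisfies a Lindelöf-type condition, and let $\kappa$ be the codimension of its linear hull. The characterization holds for all nearly $E$-subconvexlike problems exactly when $\kappa\le1$, for all generalized $E$-subconvexlike problems exactly when $\kappa$ is finite, and for all problems whose Benson cone is convex and vectorially closed exactly when $\kappa$ is at most countable. For Benson cones that are intersections of half-spaces, it holds exactly when $\kappa$ is less than the bounding number $\mathfrak b$ or $K$ satisfies a finiteness condition. Lagrange multiplier rules and examples complete the paper.

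**Key words.** Vector optimization, improvement set, approximate proper efficiency, linear scalarization, Lagrange multipliers, vector closure, Kreps–Yan theorem, bounding number.

**Mathematics subject classification 2020.** Primary: 90C29, 90C48; Secondary: 46A40, 90C46, 03E17.

## 1 Introduction

Adán and Novo [1, 2] showed that weak and proper efficiency can be studied in linear spaces with no topology, using the algebraic interior and the vector closure. Gutiérrez et al. [7] carried this program over to approximate solutions defined by an improvement set $E$. Their main result on proper solutions [7, Theorem 5.4 and Corollary 5.10(iii)] identifies the Benson and Henig $E$-proper solutions with the approximate minimizers of strictly positive linear functionals. It needs two solidness hypotheses: the dual cone $K^+$ must be solid, and a certain convex set generated by the problem must be relatively solid.

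Later, Novo and Zălinescu [13] corrected a statement of [2] on the relative solidness of dual cones and improved the underlying separation theorem. Khazayel et al. [11] obtained separation theorems for relatively solid cones, and Günther et al. [6] scalarized Henig-type solutions defined by relatively solid dilating cones.

In topological spaces, separation by a strictly positive functional is the subject of the Kreps–Yan theorem. Jouini et al. [10] derived it from a countability condition and a completeness condition. It also holds for norm closed cones in $L^\infty$ (Rokhlin [14], Cassese [4]) and in Banach ideal spaces over $\sigma$-finite measures (Rokhlin [15]). These theorems do not apply directly in the algebraic setting. A vector closure need not be vectorially closed, a vectorially closed convex cone need not be an intersection of half-spaces, and a series of positive functionals may diverge for every choice of positive coefficients. In this work we find the codimensions at which these obstructions appear.

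In Section 2 we fix the framework and five generalized convexity assumptions, the strongest of which is that of [7, Theorem 5.4]. Section 3 contains the separation tools. The main result, Theorem 4.4, is proved in Section 4 and applied to von Neumann algebras. Section 5 gives multiplier rules and four examples, and Section 6 states the conclusions.

The results improve those of [7] in three ways. First, the solidness of $K^+$ is replaced by the exact condition on $(K,E)$. Second, each of the four weaker convexity assumptions receives an exact range of validity in terms of the codimension of $\operatorname{span}E$. This requires a strictly positive weight and a mild solidness property, which relatively solid cones and closed cones of Banach spaces both have; three of the four cases carry further hypotheses, listed in Theorem 4.4. The counterexamples are constructed for every pair $(K,E)$ concerned. Third, within the corresponding ranges we obtain multiplier rules that need neither a solid constraint cone nor a Slater point.

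## 2 Notations and preliminaries

Throughout, $Y$ is a real linear space, and its algebraic dual $Y'$ carries the topology of pointwise convergence. Cones contain $0$. We fix a pointed convex cone $K\ne\{0\}$, put $K_0:=K\setminus\{0\}$, and fix an improvement set $E$, that is, a nonempty set with $0\notin E$ and $E+K=E$. The symbols $\operatorname{cone}$, $\operatorname{co}$, $\operatorname{cor}$ and $\operatorname{icr}$ stand for the generated cone, convex hull, algebraic interior and relative algebraic interior. A set $A$ is solid if $\operatorname{cor}A\neq\emptyset$, and relatively solid if $\operatorname{icr}A\ne\emptyset$. We write

$$\operatorname{vcl}A:=\{y:\ \exists v\in Y,\ \exists t_n\downarrow0,\ t_n>0,\ y+t_nv\in A\ \ \forall n\},$$

$$A^+:=\{\lambda\in Y':\lambda\ge0\text{ on }A\},\qquad K^{+s}:=\{\lambda\in Y':\lambda>0\text{ on }K_0\},$$

and call $A$ vectorially closed if $A=\operatorname{vcl}A$. The space of finitely supported real families on $I$ is $\mathbb R^{(I)}$, with unit vectors $e_i$. We set

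$$D:=\operatorname{cone}\operatorname{co}E+K,\qquad V:=\operatorname{span}E=\operatorname{span}D,\qquad\kappa:=\dim(Y/V).$$

Since $E+K=E$, we have $E^+=D^+\subset K^+$.

A seminorm on a subspace $L$ is always extended to $Y$ by $\|l+w\|:=\|l\|+|w|$, where $|\cdot|$ is a norm on an algebraic complement of $L$. Then $L$ is closed and both projections are continuous. For any seminorm, $\operatorname{vcl}A$ is contained in the closure $\overline A$.

The bounding number $\mathfrak b$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ whose members are not all eventually dominated by one function. One has $\aleph_1\le\mathfrak b\le2^{\aleph_0}$, and Martin's axiom implies $\mathfrak b=2^{\aleph_0}$ (see [3]).

**Definition 2.1.** A convex cone $N$ is *sequentially solid* if $\operatorname{span}N$ carries a seminorm with the following property: whenever $\|v_n\|\le2^{-n}$ for all $n\ge1$, there is $u$ such that $u-v_n\in N$ for all $n$.

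Such a cone is always considered with such a seminorm. The next lemma collects classical arguments.

**Lemma 2.2.** *(i) Relatively solid convex cones and closed convex cones of Banach spaces are sequentially solid.*

*(ii) If $N$ is sequentially solid, every $\lambda\in N^+$ is continuous on $\operatorname{span}N$.*

*Proof.* (i) If $u\in\operatorname{icr}N$, take $\|v\|:=\inf\{t>0:tu\pm v\in N\}$; this $u$ works for every sequence. If $N$ is closed for a complete norm $|\cdot|$, take $\|v\|:=\inf\{|a|+|b|:v=a-b,\ a,b\in N\}$. Write $v_n=a_n-b_n$ with $a_n,b_n\in N$ and $|a_n|\le2^{1-n}$, and put $u:=\sum a_n$.

(ii) Otherwise there are $v_n$ with $\|v_n\|\le2^{-n}$ and $\lambda(v_n)\ge n$. Then $\lambda(u)\ge n$ for all $n$, which is absurd. $\square$

If $\operatorname{co}E$ is relatively solid, so is $D$. If $E\subset\operatorname{span}K$, then $V=\operatorname{span}K$, and $D$ inherits relative or sequential solidness from $K$.

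We study the problem

$$\operatorname{Min}\{f(x):x\in S\},\tag{2.1}$$

where $X$ is a set, $\emptyset\ne S\subset X$ and $f:X\to Y$. Put $K^\circ:=\operatorname{icr}K$ if this set is nonempty, and $K^\circ:=K$ otherwise. In both cases $K^\circ$ is convex and $K+K^\circ=K^\circ$. With $x_0\in S$ we associate

$$B:=f(S)+E-f(x_0),\qquad G:=\operatorname{cone}B+K^\circ,\qquad C:=\operatorname{vcl}\operatorname{cone}B,$$

and we call $C$ the Benson cone at $x_0$.

Following [7], $x_0\in\mathrm{Be}(f,S;E)$ means that $C\cap(-K)=\{0\}$. Likewise, $x_0\in\mathrm{He}(f,S;E)$ means that $B\cap(-\operatorname{cor}K')=\emptyset$ for some convex cone $K'\neq Y$ with $K_0\subset\operatorname{cor}K'$. Put $\tau_E(\lambda):=\inf_E\lambda$. We write $x_0\in\mathrm{Sc}(f,S;E)$ if some $\lambda\in K^{+s}\cap E^+$ satisfies

$$\lambda(f(x_0))-\tau_E(\lambda)\le\lambda(f(x)),\quad\forall x\in S.$$

As $E\subset B$ and $B^+=C^+$, this is equivalent to $K^{+s}\cap C^+\ne\emptyset$. One always has (see [7, Corollary 5.10(i)])

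$$\mathrm{Sc}(f,S;E)\subset\mathrm{He}(f,S;E)\subset\mathrm{Be}(f,S;E).\tag{2.2}$$

For the first inclusion take $K'=\{\lambda>0\}\cup\{0\}$. For the second, $C$ misses $-\operatorname{cor}K'$ whenever $B$ does.

We consider the following assumptions at $x_0$:

- **(C1)** $G$ is convex and relatively solid.
- **(C2)** $G$ is convex.
- **(C3)** $C$ is convex.
- **(C4)** $C$ is convex and vectorially closed.
- **(C5)** $C$ is an intersection of sets $\{\lambda\ge0\}$, $\lambda\in Y'$.

For relatively solid $K$, (C1) is the relatively solid generalized $E$-subconvexlikeness of $f-f(x_0)$ used in [7], and (C2) is its generalized $E$-subconvexlikeness. Assumption (C3) is $v$-nearly $E$-subconvexlikeness. Assumption (C5) says that $C$ is convex and closed in the finest locally convex topology. By Lemmas 2.3 and 3.4 below, and since the vector closure of a convex set is convex,

$$\text{(C1)}\Rightarrow\text{(C2)}\Rightarrow\text{(C3)},\qquad\text{(C1)}\Rightarrow\text{(C5)}\Rightarrow\text{(C4)}\Rightarrow\text{(C3)}.\tag{2.3}$$

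**Lemma 2.3.** *We have $C=\operatorname{vcl}G$ and $E\cup K\subset C$. If $G$ is convex, then $G+G\subset G$ and $D+K^\circ\subset G$.*

*Proof.* Fix $b\in B$ and $k\in K^\circ$. If $y+t_nv\in\operatorname{cone}B$, then $y+t_n(v+k)\in G$. Thus $C\subset\operatorname{vcl}G$.

If $y+t_nv\in K$, then $y+t_n(v+b)\in\operatorname{cone}B$, so $\operatorname{vcl}K\subset C$. Since $G\subset\operatorname{cone}B\cup K$, passing to subsequences gives $\operatorname{vcl}G\subset C$. Clearly $E\subset C$.

The last assertion holds because $G$ is stable under positive multiples and contains $\operatorname{cone}E+K^\circ$. $\square$

## 3 Cone separation with improvement sets

**Definition 3.1.** A set $\Lambda\subset K^+$ is *total* if for each $k\in K_0$ there is $\lambda\in\Lambda$ with $\lambda(k)>0$. We consider three properties of the pair $(K,E)$:

- **(F)** Every total subset of $E^+$ has a finite total subset.
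- **(L)** Every total subset of $E^+$ has a countable total subset.
- **(P)** Every compact convex total subset of $E^+$ has a countable total subset.

Clearly (F) $\Rightarrow$ (L) $\Rightarrow$ (P).

**Proposition 3.2.** *(i) If $K^+$ is solid, then $\operatorname{span}K$ is finite dimensional. If $\operatorname{span}K$ is finite dimensional, then (F) holds.*

*(ii) If $K$ is sequentially solid and $K_0\subset K_1+K$ for a separable set $K_1\subset K_0$, then (L) holds.*

*Proof.* (i) Let $\lambda\in\operatorname{cor}K^+$ and suppose that $(k_n)\subset K$ is linearly independent. Choose $\mu\in Y'$ with $\mu(k_n)=-n(\lambda(k_n)+1)$. Then $\lambda+t\mu\notin K^+$ for all $t>0$, a contradiction. For the second statement, select finitely many members of a total set whose restrictions to $\operatorname{span}K$ span all its restrictions. They form a total set.

(ii) Let $\Lambda$ be total. The sets $K_1\cap\{\lambda>0\}$, $\lambda\in\Lambda$, cover $K_1$ and are relatively open by Lemma 2.2(ii). Countably many of them cover $K_1$, and the corresponding functionals form a total set. $\square$

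**Remark 3.3.** Property (L) is the Halmos–Savage type condition of [10]. By Proposition 3.2(ii), it holds for the natural cones of $\ell^p$ $(1\le p\le\infty)$, $L^p[0,1]$ $(1\le p<\infty)$ and $C[0,1]$, and for every relatively solid cone of countable dimension. The ambient space $Y$ and the set $E$ may be arbitrary.

The next lemma gives three situations in which the vector closure is a topological closure.

**Lemma 3.4.** *The cone $C$ is convex, and closed for some seminorm on $Y$, in each of the following cases:*

*(i) (C1) holds.*

*(ii) (C2) holds, $D$ is sequentially solid and $\kappa$ is finite.*

*(iii) $K$ is sequentially solid, $\operatorname{span}K$ has codimension at most one, and $C\subset H\subset\operatorname{vcl}C$ for some convex set $H$.*

*Proof.* In (i) and (ii) it suffices, by Lemma 2.3, to prove $\overline G\subset\operatorname{vcl}G$.

(i) The affine hull $L$ of $G$ contains $0$, so it is a subspace. Take $u\in\operatorname{icr}G$ and use the Minkowski functional of $(G-u)\cap(u-G)$ on $L$. Given $y\in\overline G\subset L$ and $t>0$, choose $g\in G$ with $\|y-g\|<t$. Then $y+tu=g+t(u+(y-g)/t)\in G$.

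(ii) Use the seminorm of $V$, and let $\pi$ be the projection onto the finite dimensional complement. Choose $g_1,\dots,g_m\in G$ whose projections form a basis of $\operatorname{span}\pi(G)$. Let $y_n\in G$ and $y_n\to y$. Then $\pi(y-y_n)=\sum_ic_{ni}\pi(g_i)$ with $c_{ni}\to0$. Hence

$$v_n:=y_n-y+\sum_ic_{ni}g_i$$

belongs to $V$ and tends to $0$. Passing to a subsequence and reindexing, we may assume that $\|nv_n\|\le2^{-n}$ and $|c_{ni}|<1/n$. Take $u$ with $u-nv_n\in D$ for all $n$, and take $k\in K^\circ$. By Lemma 2.3,

$$y+\frac1n\Big(u+k+\sum_ig_i\Big)=y_n+\sum_i\Big(c_{ni}+\frac1n\Big)g_i+\frac1n(u-nv_n+k)\in G.$$

Thus $y\in\operatorname{vcl}G$.

(iii) Use the seminorm of $L:=\operatorname{span}K$. Let $\psi$ be a continuous functional with kernel $L$, possibly zero, and put $B':=\{tb:t>0,\ b\in B\}$. Then $\overline{B'}=\overline H$ is a convex cone containing $C$. We prove that it equals $C$.

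Choose $b\in B$, with $\psi(b)\ne0$ if possible. Let $y\in\overline{B'}$ and $y_n:=y+b/n\in\overline{B'}$. We claim that, for large $n$, $y_n$ is a limit of points of $B'\cap(y_n+L)$. This is clear if $B\subset L$. Otherwise $\psi(y_n)\neq0$ for large $n$. If $z_j\in B'$ and $z_j\to y_n$, the points $(\psi(y_n)/\psi(z_j))z_j$, with $j$ large, prove the claim.

Hence, for large $n$, there are $v_n\in L$ with $y_n+v_n\in B'$ and $\|nv_n\|\le2^{-n}$. Take $u$ with $u-nv_n\in K$ for these $n$. Then

$$y+\tfrac1n(b+u)=(y_n+v_n)+\tfrac1n(u-nv_n)\in B'+K=B',$$

and so $y\in C$. $\square$

**Lemma 3.5.** *Let $N\supset E$ be a convex cone. Then $K^{+s}\cap N^+\ne\emptyset$ in each of the following cases:*

*(i) (P) holds, $N$ is closed for a seminorm and $N\cap(-K)=\{0\}$.*

*(ii) $D$ is sequentially solid, $\kappa<\mathfrak b$ and $N^+$ has a countable total subset.*

*Proof.* (i) The set $\{\lambda\in N^+:|\lambda|\le\|\cdot\|\}\subset E^+$ is compact and convex. It is total, since each point of $-K_0$ can be strictly separated from $N$ by a continuous functional. Take a total sequence $(\lambda_n)$ in it. Then $\sum2^{-n}\lambda_n\in K^{+s}\cap N^+$.

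(ii) Let $(\lambda_n)\subset N^+$ be total. By Lemma 2.2(ii), we may rescale so that $|\lambda_n|\le\|\cdot\|$ on $V$. Let $(w_\alpha)$ be a basis of a complement of $V$. As $\kappa<\mathfrak b$, some $\sigma\in\mathbb N^{\mathbb N}$ eventually dominates every sequence $(|\lambda_n(w_\alpha)|)_n$. Thus $\sum2^{-n}\sigma(n)^{-1}\lambda_n$ converges pointwise on $Y$, and its sum lies in $K^{+s}\cap N^+$. $\square$

The following lemma adapts the classical construction of neighborhoods in countable dimension (cf. [12]). It separates a whole set of directions at once, as Theorem 4.6 will require.

**Lemma 3.6.** *Let $D$ be relatively solid and $\kappa\le\aleph_0$. Let $N\supset D$ be a vectorially closed convex cone with $N\cap(-K)=\{0\}$. Let $\bar k\in K$, and let $A_0\supset A_1\supset\cdots$ be convex subsets of $K_0$ with nonempty intersection $A$. Suppose that, for each $n$ and each sequence $(a_j)\subset A_{n+1}$, there are $a\in A_n$, $b_j\in\operatorname{co}\{a_i:i\ge j\}$ and $\varepsilon_j\to0$ such that*

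$$b_j+\varepsilon_j\bar k-a\in K,\quad\forall j.\tag{3.1}$$

*Then some $\lambda\in N^+$ satisfies $\lambda>0$ on $A$. In particular, $N^+$ is total.*

*Proof.* The finite dimensional sections of $N$ are closed, since they are convex and vectorially closed. Take $w_1\in\operatorname{icr}D$, and vectors $w_2,w_3,\dots$, possibly zero, that span a complement of $V$. Starting from $Q_0:=\{0\}$, we construct sets $Q_{n+1}=Q_n+[-r_{n+1},r_{n+1}]w_{n+1}$, with $r_{n+1}>0$, such that

$$(Q_n-A_n)\cap N=\emptyset.\tag{3.2}$$

This holds for $n=0$. Assume it for $n$, and suppose that no $r_{n+1}$ works. Since $Q_n$ is compact, there are $a_j\in A_{n+1}$ and points $z_j\to z\in Q_n$ in $\operatorname{span}\{w_1,\dots,w_{n+1}\}$ with $z_j-a_j\in N$. Take $a$, $b_j$ and $\varepsilon_j$ as in (3.1). Applying the convex coefficients of $b_j$ to $(z_i)$ gives points $z_j'\to z$ with $z_j'-b_j\in N$. Adding (3.1) yields $z_j'+\varepsilon_j\bar k-a\in N$. These points lie in one finite dimensional subspace, so $z-a\in N$. This contradicts (3.2).

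The set $U:=\bigcup_nQ_n-D$ is convex, and $0\in\operatorname{cor}U$. Indeed, if $y=v+\sum_{i=2}^mc_iw_i$ with $v\in V$, then for small $t\geq0$

$$ty=\Big(r_1w_1+t\sum_{i=2}^mc_iw_i\Big)-(r_1w_1-tv)\in Q_m-D.$$

By (3.2) and $N+D=N$, the convex set $U-A$ misses $N$. Its core contains $-A$. The basic separation theorem [9, Theorem 3.14] gives $\lambda\in Y'$ and $\alpha\in\mathbb R$ with $\lambda\ge\alpha$ on $N$ and $\lambda<\alpha$ on $\operatorname{cor}(U-A)$. As $N$ is a cone, $\alpha\le0$ and $\lambda\in N^+$. Hence $\lambda>0$ on $A$.

For the last assertion, take $A_n=\{k\}$ with $k\in K_0$. $\square$

## 4 E-proper optimality and linear scalarization

For fixed $Y$, $K$, $E$ and $j=1,\dots,5$, consider the statement

- **(S$j$)** For every problem (2.1) and every $x_0\in\mathrm{Be}(f,S;E)$ at which (C$j$) holds, $x_0\in\mathrm{Sc}(f,S;E)$.

By (2.2), it implies $\mathrm{Sc}(f,S;E)=\mathrm{He}(f,S;E)=\mathrm{Be}(f,S;E)$ whenever (C$j$) holds at all feasible points. We first construct the problems that delimit these statements.

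**Lemma 4.1.** *Let $N$ be a cone with $N+D\subset N$, and take $X=Y$, $S=N$, $f=Id$ and $x_0=0$. Then $C=\operatorname{vcl}N$. If $N$ is convex, then $\operatorname{cone}B$ is convex and (C2) holds. If $N$ is also solid, (C1) holds.*

*Proof.* We have $B=N+E\subset N$. If $y+t_nv\in N$ and $e\in E$, then $y+t_n(v+e)\in\operatorname{cone}B$. Hence $C=\operatorname{vcl}N$. If $N$ is convex, then $tB+t'B\subset tB+N\subset tB$ for $t,t'>0$, so $\operatorname{cone}B$ is convex. Finally, $G$ contains a translate of $N$. $\square$

**Proposition 4.2.** *Suppose that $K^{+s}\cap E^+\ne\emptyset$.*

*(i) If $\kappa\ge2$, then (S3) fails.*

*(ii) If $\kappa\ge\aleph_0$, then (S2) fails.*

*(iii) If $\kappa\ge\aleph_1$, then (S4) fails.*

*Proof.* Fix $\lambda_0\in K^{+s}\cap E^+$. Given a linear space $W$ with $\dim W\le\kappa$, take a linear surjection $\pi:Y\to W$ that vanishes on $V$. Then $T:=(\lambda_0,\pi)$ maps $Y$ onto $\mathbb R\times W$. For a cone $\Omega\subset W$ and a positively homogeneous function $\varphi:\Omega\to\mathbb R$, put

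$$N_\varphi:=\{(r,w):w\in\Omega,\ r\ge\varphi(w)\},\qquad N:=T^{-1}(N_\varphi).$$

Lemma 4.1 applies, and $C=\operatorname{vcl}N=T^{-1}(\operatorname{vcl}N_\varphi)$ because $T$ is onto.

If $k\in K$ and $-k+t_nv\in N$ with $t_n\downarrow0$, then $\pi(v)\in\Omega$ and

$$-\lambda_0(k)+t_n\lambda_0(v)\ge t_n\varphi(\pi(v)).$$

Letting $n\to\infty$ gives $k=0$. Hence $0\in\mathrm{Be}(f,S;E)$.

Any $\lambda\in K^{+s}\cap N^+$ vanishes on $\ker T\subset N$. It therefore has the form $c(\lambda_0-\xi\circ\pi)$, where $c>0$, $\xi\in W'$ and $\xi\le\varphi$ on $\Omega$. So in each case it suffices to find a function $\varphi$ with no linear minorant for which the required convexity assumption holds.

(i) Let $W=\mathbb R^2$, and enumerate $\mathbb Q\cap[0,1]$ without repetitions as $(q_n)$. Let $\Omega$ be the union of the rays through the points $(1,q_n)$, and put $\varphi(s,sq_n):=-ns$. A linear minorant would be unbounded below on $\{1\}\times[0,1]$, which is impossible. With $\Sigma:=\{(a,b):0\le b\le a\}$, we claim that

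$$\operatorname{vcl}N_\varphi=(\mathbb R_+\times\{0\})\cup(\mathbb R\times(\Sigma\setminus\{0\})).$$

The inclusion $\subset$ follows from the closedness of $\Sigma$ and the limit argument above. Conversely, let $r\in\mathbb R$ and $(a,b)\in\Sigma\setminus\{0\}$. Choose $q_{n_j}\to b/a$ strictly monotonically. Then $n_j\to\infty$, so the points $(r,a,aq_{n_j})$ eventually belong to $N_\varphi$. They approach $(r,a,b)$ along a half-line, which proves the claim. The displayed set is convex because $\Sigma$ is pointed, so (C3) holds.

(ii) Let $\Omega$ be the nonnegative cone of $W=\mathbb R^{(\mathbb N)}$, and put $\varphi(w):=-|\operatorname{supp}w|\sum_nw_n$. This function is subadditive on $\Omega$, so $N$ is convex and (C2) holds. A linear minorant satisfies $\xi(e_1+t(e_2+\dots+e_m))\le-m$ for all $t>0$. Thus $\xi(e_1)\le-m$ for all $m$, which is impossible.

(iii) Let $\Omega$ be the nonnegative cone of $W=\mathbb R^{(\omega_1)}$, and put

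$$\varphi(w):=-\Big(\sum_\alpha\sqrt{w_\alpha}\Big)^2=-\sum_{\alpha,\beta}\sqrt{w_\alpha w_\beta}.$$

This function is convex, and continuous on the finite dimensional sections of $\Omega$, which are closed. Hence (C4) holds. Given $\xi\in W'$, there is $p\in\mathbb N$ with $\xi(e_\alpha)\ge-p$ for infinitely many $\alpha$. If $w$ is a sum of $m>p$ distinct such vectors, then $\xi(w)\ge-pm>-m^2=\varphi(w)$. $\square$

**Proposition 4.3.** *Suppose that $D$ is sequentially solid, (L) holds, (F) fails and $\kappa\ge\mathfrak b$. Then (S5) fails.*

*Proof.* There is a total sequence $(\lambda_n)\subset E^+$ with no finite total subset. We may assume that $|\lambda_n|\le\|\cdot\|$ on $V$. Take a family $(\sigma_\alpha)_{\alpha<\mathfrak b}$ of nondecreasing functions in $\mathbb N^{\mathbb N}$ with no common eventual bound, and with $\sigma_0(n)=n$. Take vectors $(w_\alpha)_{\alpha<\mathfrak b}$ that are linearly independent modulo $V$. Redefine each $\lambda_n$, keeping its values on $V$, so that $\lambda_n(w_\alpha)=\sigma_\alpha(n)$.

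Apply Lemma 4.1 to $N:=\{y:\lambda_n(y)\ge0\ \forall n\}$. Then $C=N$, (C5) holds and $0\in\mathrm{Be}(f,S;E)$.

Let $\lambda\in N^+$. By the bipolar theorem, $\lambda$ is the limit of a net of finite sums $\sum_na_n^i\lambda_n$ with $a_n^i\ge0$. Evaluating at $w_0$ shows that $a^i$ eventually lies in

$$\Big\{a\ge0:\sum_nna_n\le\lambda(w_0)+1\Big\},$$

which is norm compact in $\ell^1$. Let $a$ be the limit of a subnet. Then

$$\lambda=\sum_na_n\lambda_n\ \text{ on }V,\qquad\sum_na_n\sigma_\alpha(n)\le\lambda(w_\alpha)<\infty,\quad\forall\alpha.$$

Suppose that $a$ has infinite support, and let $n(m)$ be the least $n\ge m$ with $a_n>0$. For each $\alpha$ and all large $m$,

$$\sigma_\alpha(m)\le\sigma_\alpha(n(m))\le1/a_{n(m)}.$$

This contradicts the choice of the family. Thus $a$ has finite support, and so $\lambda\notin K^{+s}$. $\square$

We can now prove the main result.

**Theorem 4.4.** *(i) (S1) holds if and only if (P) holds.*

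*Suppose in addition that $D$ is sequentially solid and $K^{+s}\cap E^+\ne\emptyset$. Then:*

*(ii) (S2) holds if and only if (P) holds and $\kappa$ is finite.*

*(iii) If $K$ is sequentially solid and $E\subset\operatorname{span}K$, then (S3) holds if and only if (P) holds and $\kappa\le1$.*

*(iv) If $D$ is relatively solid and (L) holds, then (S4) holds if and only if $\kappa\le\aleph_0$.*

*(v) If (L) holds, then (S5) holds if and only if $\kappa<\mathfrak b$ or (F) holds.*

*The assumption $K^{+s}\cap E^+\ne\emptyset$ is not needed for the "if" parts.*

*Proof.* (i) Sufficiency follows from Lemmas 3.4(i) and 3.5(i).

Conversely, let $\Lambda\subset E^+$ be compact, convex and total. Choose $k\in K_0$ and $\mu\in\Lambda$ with $\mu(k)>0$, and put

$$N:=\{y:(\mu+\lambda)(y)\ge0\ \ \forall\lambda\in\Lambda\}.$$

This convex cone is vectorially closed, $N+D\subset N$ and $N\cap(-K)=\{0\}$. The set $\mu+\Lambda$ is pointwise bounded, and its members take values at least $\mu(k)$ at $k$. Hence $k\in\operatorname{cor}N$. By Lemma 4.1 and (S1), $N^+$ meets $K^{+s}$.

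The compact convex set $\mu+\Lambda$ does not contain $0$, so it generates a closed convex cone. By the bipolar theorem, this cone is $N^+$. Thus $\mu+\lambda\in K^{+s}$ for some $\lambda\in\Lambda$, and $\{\mu,\lambda\}$ is total.

(ii), (iii) For sufficiency, apply Lemma 3.4(ii), respectively Lemma 3.4(iii) with $H=C$, and then Lemma 3.5(i). Conversely, both (S2) and (S3) imply (S1) by (2.3), and hence (P). The bounds on $\kappa$ follow from Proposition 4.2(i),(ii).

(iv) Let $\kappa\le\aleph_0$, and let $x_0\in\mathrm{Be}(f,S;E)$ satisfy (C4). By Lemma 2.3, $C\supset D$, so $C^+$ is total by Lemma 3.6. By (L) it has a countable total subset, and Lemma 3.5(ii) applies. The converse is Proposition 4.2(iii).

(v) If $x_0\in\mathrm{Be}(f,S;E)$ satisfies (C5), then $C^+$ is total. Under (F), the sum of a finite total subset belongs to $K^{+s}\cap C^+$. If $\kappa<\mathfrak b$, use (L) and Lemma 3.5(ii). The converse is Proposition 4.3. $\square$

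**Remark 4.5.** (a) By Proposition 3.2(i), part (i) contains [7, Theorem 5.4 and Corollary 5.10(iii)], which concern only finite dimensional cones. Proposition 4.2(i) shows that (C3) alone does not suffice in those results, even for a half-line in $\mathbb R^3$.

(b) Part (i) identifies (S1) with an algebraic form of the Kreps–Yan property, and the summation of functionals is the device used in [10, 14]. The main contribution lies in the thresholds (ii)–(v).

(c) The function in Proposition 4.2(iii) is the negative of the familiar $\ell^{1/2}$ quasi-norm. The cardinal $\mathfrak b$ is also known as a critical dimension for metrizable barrelled spaces [17].

Property (L) fails for $K=L^\infty_+[0,1]$ and $E=K_0$. The multiplicative functionals form a total set, but each is concentrated on sets of arbitrarily small measure. Hence countably many of them vanish on a common nonzero indicator. The next result covers this cone and its noncommutative analogues.

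**Theorem 4.6.** *Let $K$ be the positive cone of a $\sigma$-finite von Neumann algebra whose self-adjoint part is a subspace of $Y$. Then (P) holds for every $E$, and Theorem 4.4(iv) is true without (L).*

*Proof.* We use the following standard facts (see [18]). There is a faithful normal state $\rho$. The unit ball is $\sigma$-weakly compact, and convex sets have the same $\sigma$-weak and $\sigma$-strong closures. On bounded sets the $\sigma$-strong topology is metrizable, and the square root of positive elements is continuous for it.

Let $0<\delta\le1$, let $(\delta_n)_{n\ge0}$ be positive and strictly increasing to $\delta$, and put

$$A_n:=\{x:0\le x\le1,\ \rho(x)\ge\delta_n\}.$$

We check (3.1) with $\bar k=1$. A sequence $(a_j)\subset A_{n+1}$ has a $\sigma$-weak cluster point $x\in A_{n+1}$. There are $b_j\in\operatorname{co}\{a_i:i\ge j\}$ with $b_j\to x$ $\sigma$-strongly. Put $y_j:=b_j^{1/2}$ and $y:=x^{1/2}$. Passing to a subsequence of $(b_j)$, we may assume that

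$$\sum_jj\,\rho\big(y(y_j-y)^2y\big)\le\delta_{n+1}-\delta_n.$$

Let $s_m:=\sum_{j\le m}j(y_j-y)^2$. The elements $(1+s_m)^{-1}$ decrease to some $h$ with $0\le h\le1$. Since $1-(1+s_m)^{-1}\le s_m$, normality gives $\rho(y(1-h)y)\le\delta_{n+1}-\delta_n$. Therefore $a:=yhy\in A_n$.

Moreover, $h\le(1+j(y_j-y)^2)^{-1}$, so

$$\|(y_j-y)h^{1/2}\|^2=\|(y_j-y)h(y_j-y)\|\le1/j.$$

It follows that $\varepsilon_j:=\|y_jhy_j-a\|\to0$ and $b_j\ge y_jhy_j\ge a-\varepsilon_j1$. This is (3.1).

Now let $D$ be relatively solid, let $\kappa\le\aleph_0$, and let $x_0\in\mathrm{Be}(f,S;E)$ satisfy (C4). For each $m$, Lemma 3.6 with $\delta=1/m$ gives $\lambda_m\in C^+$ with $\lambda_m>0$ on $\{0\le x\le1:\rho(x)\ge1/m\}$. As $\rho$ is faithful, $(\lambda_m)$ is total, and Lemma 3.5(ii) yields (S4). The converse is Proposition 4.2(iii).

In particular, (S4) holds when $Y=\operatorname{span}K$ and $E=K_0$. In that case (S1) and (P) follow from (2.3) and Theorem 4.4(i). Restricting functionals to $\operatorname{span}K$ gives (P) for arbitrary $Y$ and $E$. $\square$

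**Remark 4.7.** Together with Lemma 3.5(i), Theorem 4.6 extends the Kreps–Yan theorem for norm closed cones from $L^\infty$ [4, 14] to $\sigma$-finite von Neumann algebras. The combination of convex hulls of tails with an Egorov argument follows [14]. The element $h$ plays the role of the projection in Saitô's noncommutative Egorov theorem [16].

## 5 E-proper optimality and Lagrange multipliers

Let $Z$ be a real linear space, $M\subset Z$ a convex cone, $g:X\to Z$ and $S=\{x\in X:g(x)\in-M\}$. For $x_0\in S$ put

$$\widetilde B:=(f,g)(X)-(f(x_0),0)+E\times M,\qquad\widetilde C:=\operatorname{vcl}\operatorname{cone}\widetilde B.$$

We say that $x_0$ *admits multipliers* if there are $\lambda\in K^{+s}\cap E^+$ and $\mu\in M^+$ such that

$$-\tau_E(\lambda)\le\mu(g(x_0))\le0,\qquad\lambda(f(x_0))-\tau_E(\lambda)\le\lambda(f(x))+\mu(g(x)),\quad\forall x\in X.$$

These are conditions (5.4) and (5.5) of [7]. The first follows from the second by taking $x=x_0$. Thus $x_0$ admits multipliers if and only if some $(\lambda,\mu)\in\widetilde C^+$ has $\lambda\in K^{+s}$. In that case $x_0\in\mathrm{Sc}(f,S;E)$.

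**Theorem 5.1.** *Suppose that $\widetilde C$ is convex and $g(\hat x)\in-\operatorname{cor}M$ for some $\hat x\in X$. Assume one of the following:*

*(i) For some $j$, (S$j$) is true and (C$j$) holds at $x_0$.*

*(ii) (P) holds, $K$ is sequentially solid and $\operatorname{span}K$ has codimension at most one.*

*Then $x_0\in\mathrm{Be}(f,S;E)$ if and only if $x_0\in\mathrm{He}(f,S;E)$, and if and only if $x_0$ admits multipliers.*

*Proof.* By (2.2), we need only find multipliers for $x_0\in\mathrm{Be}(f,S;E)$. The convex cone $H:=\{y:(y,0)\in\widetilde C\}$ contains $C$. We show that $H\subset\operatorname{vcl}C$.

Choose $\hat y$ with $(\hat y,g(\hat x))\in\widetilde B$. For $y\in H$ and $s>0$ we have $(y+s\hat y,sg(\hat x))\in\widetilde C$. Hence

$$(y+s\hat y+t_nv,\ sg(\hat x)+t_nw)\in\operatorname{cone}\widetilde B$$

for some $(v,w)$ and $t_n\downarrow0$. For large $n$ the second coordinate lies in $-M$, which forces the first to lie in $\operatorname{cone}B$. Thus $y+s\hat y\in C$ for all $s>0$, and $y\in\operatorname{vcl}C$.

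By (i), or by (ii) and Lemmas 3.4(iii) and 3.5(i), there is $\lambda\in K^{+s}\cap C^+$. It is nonnegative on $H$. Define

$$q(z):=\inf\{\lambda(y):(y,z)\in\widetilde C\}.$$

For each $z$ and large $t$ we have $z-tg(\hat x)\in M$, so $(t\hat y,z)\in\widetilde C$ and $q(z)<+\infty$. If $(y,z),(y',-z)\in\widetilde C$, then $y+y'\in H$, so $q(z)\ge-\lambda(y')>-\infty$. Thus $q$ is finite and sublinear. The Hahn–Banach theorem gives $\mu\in Z'$ with $-\mu\le q$, and then $(\lambda,\mu)\in\widetilde C^+$. $\square$

The next rule needs no Slater point and allows equality constraints.

**Theorem 5.2.** *Let $D$ and $M$ be sequentially solid, and put $\nu:=\kappa+\dim(Z/\operatorname{span}M)$. Assume one of the following:*

*(i) (P) holds, $\nu$ is finite and $\operatorname{cone}\widetilde B$ is convex.*

*(ii) (L) holds, $D$ and $M$ are relatively solid, $\nu\le\aleph_0$, and $\widetilde C$ is convex and vectorially closed.*

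*(iii) (L) holds, $\nu<\mathfrak b$ and $\widetilde C$ is an intersection of half-spaces.*

*Then $x_0$ admits multipliers if and only if $\widetilde C\cap(-K\times\{0\})=\{0\}$.*

*Proof.* Necessity is clear. For sufficiency, consider the minimization of $(f,g)$ on $X$, with ordering cone $K\times\{0\}$ and improvement set $\widetilde E:=E\times(M+g(x_0))$. This improvement set comes from [7, Lemma 4.8]. The Benson cone at $x_0$ is $\widetilde C$.

Since $M\subset M+g(x_0)$, the cone $\widetilde D:=\operatorname{cone}\operatorname{co}\widetilde E+K\times\{0\}$ satisfies

$$(D+e)\times M\subset\widetilde D\subset V\times\operatorname{span}M,\quad\forall e\in E.$$

Hence $\widetilde D$ is sequentially solid, it is relatively solid in case (ii), and its linear hull has codimension $\nu$.

The continuous linear map $(\lambda,\mu)\mapsto\lambda$ sends $\widetilde E^+$ into $E^+$, and a set is total exactly when its image is. So (P) and (L) pass to the new pair. Now apply the "if" parts of Theorem 4.4(ii),(iv),(v). $\square$

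**Remark 5.3.** (a) Theorem 5.1(i) contains [7, Theorem 5.12 and Corollary 5.15(iii)]. Under Theorem 5.1(ii), the separate convexity assumption on $S$ made there is unnecessary.

(b) The bounds of Theorem 5.2 are exact limits on the number of equality constraints. Let $M=\{0\}$, $V=Y$ and $K^{+s}\cap E^+\ne\emptyset$, so that $\nu=\dim Z$. Construct the cones $N\subset Y\times Z$ of Propositions 4.2 and 4.3 for the pair $(K\times\{0\},E\times\{0\})$, and take $X=N$, $(f,g)=Id$ and $x_0=0$. The rule then fails in (i) for infinite $\nu$ and in (ii) for uncountable $\nu$. It fails in (iii) for $\nu\ge\mathfrak b$, unless (F) holds.

We finish with four examples, all with $E=K_0$, so that $D=K$. The first illustrates Theorem 4.4(v). The others show that hypotheses of Theorem 4.4 cannot be omitted.

**Example 5.4.** Let $Y=\mathbb R[t]\oplus\mathbb R^{(\omega_1)}$, and let $K$ consist of the polynomials that are nonnegative on $[0,1]$. This cone is relatively solid, integration is strictly positive on it, and (L) holds. The point evaluations show that (F) fails. Hence (S5) is equivalent to $\mathfrak b>\aleph_1$. It is false under the continuum hypothesis and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Thus it is independent of ZFC.

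**Example 5.5.** Property (P) may fail for a solid cone with $K^{+s}\neq\emptyset$ (compare [10, Example 2.1]). Let $I$ be uncountable, $Y=\mathbb R\times\mathbb R^{(I)}$ and

$$K=\Big\{(r,z):r+\sum_i\min\{z_i,0\}\ge0\Big\}.$$

For $a\in[0,1]^I$ put $\lambda_a(r,z):=r+\sum a_iz_i$. Then $(1,0)\in\operatorname{cor}K$, and $\lambda_a\in K^{+s}$ for $a\equiv1/2$. The set $\{\lambda_a:\sum a_i\le1\}$ is compact, convex and total. However, any countably many of its members vanish at a common point $(0,e_i)$.

**Example 5.6.** In Theorem 4.4(iv), relative solidness cannot be replaced by sequential solidness. Let $K$ be the natural cone of $V=\mathbb R\times\ell^1(\mathbb N\times\mathbb N)$, and let $Y=V\times\mathbb R^{(\mathbb N)}$. Then (L) holds and $\kappa=\aleph_0$. Put

$$N:=\Big\{(r,a,w):a\ge0,\ w\ge0,\ r+\sum_{n,j}n\min\{a_{nj},jw_n\}\ge0\Big\}.$$

This convex cone contains $K$ and meets $-K$ only at $0$. It is vectorially closed by dominated convergence, since only finitely many $w_n$ are nonzero along a line.

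Any $\lambda\in N^+$ is continuous on $V$, and $(-n,e_{nj},e_n/j)\in N$. Letting $j\to\infty$ gives $n\lambda(1,0,0)\le\|\lambda|_V\|$ for all $n$. So $\lambda\notin K^{+s}$, and (S4) fails by Lemma 4.1.

**Example 5.7.** In Theorem 4.4(iv),(v), (L) cannot be replaced by (P). We use the basic sets of Hechler forcing [8]. For a finite sequence $s$ of positive integers and $\sigma\in\mathbb N^{\mathbb N}$, let $\chi_{s,\sigma}$ be the indicator of

$$\{\omega\in\mathbb N^{\mathbb N}:\omega\text{ extends }s,\ \omega(n)\ge\sigma(n)\ \ \forall n>|s|\}.$$

Let $V$ be the span of these functions, and $K$ the cone of nonnegative members of $V$. Then $1\in\operatorname{icr}K$. Let $Y$ be spanned by $V$ and the coordinates $d_n(\omega):=\omega(n)$, so that $\kappa=\aleph_0$.

If $k\in K$ and $k(\omega)>0$, then $k\ge k(\omega)\chi_{\omega|m,\omega}$ for large $m$. Indeed, each of the finitely many indicators that form $k$ is then constant on the support of $\chi_{\omega|m,\omega}$.

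To prove (P), let $\Lambda\subset K^+$ be compact, convex and total, and put $p(k):=\max_{\lambda\in\Lambda}\lambda(k)$. For finite sequences $s,t$ define

$$A(s,t):=\{k\in K:k\ge\chi_{s,\sigma}\text{ for some }\sigma\text{ extending }t\}.$$

This set is convex, since the maximum of two extensions of $t$ extends $t$.

For each $s$ and $\sigma$, the infimum of $p$ on $A(s,\sigma|m)$ is positive for some $m$. Otherwise there are $\sigma_m$ extending $\sigma|m$ with $p(\chi_{s,\sigma_m})<1/m$. Their pointwise supremum $\sigma^*$ is finite and satisfies $p(\chi_{s,\sigma^*})=0$, contradicting totality.

By the minimax theorem [5], $\max_{\lambda\in\Lambda}\inf_A\lambda=\inf_Ap$ for every nonempty convex $A\subset K$. For each pair $(s,t)$ for which this value is positive on $A(s,t)$, choose a maximizing functional. These functionals form a countable total set, which proves (P). Lemma 3.5(i), applied to $K$ and the supremum norm, also gives $K^{+s}\neq\emptyset$.

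Now let $N$ be the cone of nonnegative functions in $Y$. It is an intersection of half-spaces, and $N\cap(-K)=\{0\}$. Given $\lambda\in N^+$, choose $\sigma$ with $\sigma(n)\ge n\lambda(d_n)$. From $\sigma(n)\chi_{\emptyset,\sigma}\le d_n$ we get $\lambda(\chi_{\emptyset,\sigma})\le1/n$ for all $n$. Hence $\lambda\notin K^{+s}$, and both (S4) and (S5) fail by Lemma 4.1.

## 6 Conclusions

Under the convexity assumption of [7], the linear scalarization of Benson $E$-proper solutions is valid exactly for the pairs $(K,E)$ with property (P). This class includes the usual cones of separable function spaces and the positive cones of all $\sigma$-finite von Neumann algebras.

Under the hypotheses of Theorem 4.4, the four weaker convexity assumptions cease to suffice at codimensions $2$, $\aleph_0$, $\aleph_1$ and, unless (F) holds, $\mathfrak b$. The last three numbers also limit the equality constraints allowed in the multiplier rules of Theorem 5.2.

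Some cases remain open. We have not found the exact range of (S3) when $E\not\subset\operatorname{span}K$, of (S4) when $D$ is not relatively solid, or of (S4) and (S5) for general pairs without (L). Examples 5.6 and 5.7 show that, in the last two situations, codimension and (P) alone do not decide the question.
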